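# The Confidence Limit for Learning Random Automata from One Label per Word

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng recently proved that a random binary automaton with $n$ states can be learned from uniform words, each labeled by one bit. His algorithm may fail on a set of transition tables of probability $o(n^{-\beta})$, and its polynomial degree depends on $\beta$. We determine how small this exceptional set can be for statistical-query learners. For $s\le n^{1/10}$, reducing its probability to $n^{-s}$ costs $s^{\Theta(s)}$, up to a fixed polynomial factor. Polynomial cost is therefore possible at exception probability $\exp(-C\log^2n/\log\log n)$ for every constant $C$, and at no smaller order.

The lower bound holds with a prescribed start, fair accepting bits and constant error. The matching algorithm handles every start, accepting set, word length and accuracy. We also show that a typical table remains learnable at polynomial cost after an adversary rewrites $O(\log n/\log\log n)$ transitions, and that this number is optimal for statistical queries.

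## 1 Introduction

A learner for random automata is allowed to give up on some transition tables. The fewer it gives up on, the closer its task comes to learning arbitrary automata. Answering a question of Fish and Reyzin [9], Cheng [7] gave a polynomial-time learner whose exceptional set has probability $o(n^{-\beta})$ for any fixed $\beta$. He asked whether the degree must grow with $\beta$.

We let the exponent grow with $n$ and find the point at which polynomial cost becomes impossible. One obstruction is a small, hard automaton that occurs by chance around the start state. Most of our work goes into proving that no other obstruction appears earlier.

**Model.** A table $A=(f_0,f_1)$ has $2n$ *cells* $(v,c)$. Each is an arc with tail $v\in[n]$, letter $c\in\{0,1\}$ and head $f_c(v)$. In a random table the heads are independent and uniform. A *target* consists of a table, a start $v_0$ and accepting signs $\xi:[n]\to\{\pm1\}$. It labels a word $w$ of length $m$ by $F(w)=\xi(f_w(v_0))$, where $f_w(v)$ is the state reached from $v$ by reading $w$.

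Examples are independent pairs $(W,F(W))$ with $W$ uniform in $\{0,1\}^m$. The risk of a predictor is its probability of error on such a word. A *statistical query* of tolerance $\tau$ [12] specifies a function $\chi$ with values in $[-1,1]$ and receives an arbitrary number within $\tau$ of $\mathbb E\chi(W,F(W))$. The parameters $s,t$ are integers, and $\log$ is the natural logarithm.

**Theorem 1 (The price of confidence).** *Let $10\le s\le\sqrt n$ and $m\ge s^8$. Prescribe the start, and draw a random table and independent fair signs. Suppose a learner makes at most $q$ queries of tolerance $\tau$. Suppose that on every target outside a set of probability at most $n^{-s}$, it achieves risk at most $1/4$ with probability at least $1/2$. Then*
$$q/\tau^2\ \ge\ \tfrac14(\lfloor s/5\rfloor-2)!-4 .$$

**Theorem 2 (A matching learner).** *There are an absolute constant $C$ and an algorithm with the following guarantee. For $1\le s\le n^{1/10}$ there is a set $\mathcal G_{n,s}$ of tables of probability at least $1-n^{-s}$. Take any table in this set, any start and signs, any $m\ge1$ and any $\epsilon,\gamma\in(0,1/2)$. Given $n,s,m,\epsilon,\gamma$ and examples, the algorithm achieves risk at most $\epsilon$ with probability at least $1-\gamma$. Its sample size and bit running time are at most*
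$$(nm/\epsilon)^C\,s^{Cs}\,\log^C(2/\gamma).$$
*It can instead use statistical queries, with their number and inverse tolerance at most $(nm/\epsilon)^Cs^{Cs}$.*

At constant $s$, Theorem 2 answers Cheng's question. The two theorems together locate the limit of his guarantee. We say that a statistical-query learner has *polynomial cost* if its number of queries and inverse tolerance are polynomial in $n,m,1/\epsilon$.

**Corollary 3 (The confidence limit).** *A statistical-query learner of polynomial cost with an exceptional set of probability at most $\delta_n$ exists if and only if*
$$\log(1/\delta_n)=O(\log^2n/\log\log n).$$

**Corollary 4 (Arbitrary edits).** *Let $8\le t\le n^{1/10}/4$. An adversary sees a random table, rewrites at most $t$ cells, and chooses the start and signs. With probability at least $1-n^{-t}$, every resulting target is learned within the bounds of Theorem 2 for $s=4t$. Conversely, for every initial table and $m\ge t^8$, achieving risk $1/4$ with probability $1/2$ on all resulting targets requires $q/\tau^2\ge\frac14(\lfloor t/4\rfloor-2)!-4$.*

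**How the learner reaches the limit.** At confidence $n^{-s}$ the table may contain regions that hold the run for exponentially long in $s$ without being closed. We therefore cannot rely on rapid mixing. We use a signed combination of short words that acts almost as a rank-one matrix (Section 3). Such a combination survives $n^{3/5}$ arbitrary edits, so it exists with overwhelming probability. It makes the differences between states observable throughout a set of more than $3n/4$ states. Excursions outside this set are described by small partial automata, and listing those is the source of the factor $s^{O(s)}$ (Section 4).

## 2 Hiding a hard automaton at the start

Fix a $K$-state automaton in which every state is reachable from the start, with $K^2\le n/2$. Consider an injection of its states into $[n]$ that sends its start to $v_0$. The random target agrees with this copy, including its signs, with probability $n^{-2K}2^{-K}$. These events are disjoint, because the table determines the injection. Hence the target computes the given function with probability at least
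$$(n-1)(n-2)\cdots(n-K+1)\,n^{-2K}2^{-K}\ \ge\ (2n)^{-K-1}.\tag{1}$$
A learner with a smaller exceptional set must learn that function. Parities supply $2^{\Omega(K)}$ uncorrelated functions. To obtain the factor $\log\log n$ in Corollary 3 we need factorially many.

**Lemma 5 (A factorial family on two letters).** *Let $j\ge2$, $K=2j$ and $m\ge(2K)^8$. There are $(j-2)!$ strongly connected binary $K$-state automata such that achieving risk $1/4$ with probability $1/2$ on each requires $q/\tau^2\ge\frac14(j-2)!-4$.*

Appendix A proves the lemma. To deduce Theorem 1, take $j=\lfloor s/5\rfloor$. Then $K+1\le s/2$, so the bound (1) exceeds $n^{-s}$. Every function in the family is thus computed by a nonexceptional target, and Lemma 5 applies.

**Learners that see individual examples.** The same reduction constrains unrestricted algorithms. Suppose a polynomial-time learner has exception probability $\exp(-\omega(\log^2n/\log\log n))$. For any fixed $\theta>0$, run it with $n=\lceil K^{\theta K}\rceil$. For large $K$ its exception probability is below (1). It therefore learns *all* $K$-state automata in time $K^{O(\theta K)}\operatorname{poly}(m/\epsilon)$.

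Likewise, exception probability $\exp(-\log^{2+\theta}n)$ permits $\log n=O(K^{1/(1+\theta)})$. Boneh et al. [5] proposed the weak pseudorandom function $w\mapsto\mathbf 1\{\langle a,w\rangle\bmod 6\ge3\}$ with a $\lambda$-bit key $a$. It has an automaton with $O(\lambda)$ states, so such a learner would break it in time $\exp(O(\lambda^{1/(1+\theta)}))$.

## 3 Isolating two states with signed words

From now on $n$ exceeds an absolute constant. Smaller $n$ are handled by estimating the risk of every automaton. Put $T_u(v,v')=\mathbf 1\{f_u(v)=v'\}$ and let $\delta_v$ be the unit row at $v$. Unmarked matrix norms are Euclidean operator norms. Appendix B fixes a length $l=\Theta(\log n)$.

Call a state $z$ an *anchor* if there is a state $x'$ for which the following hold, with $x=f_1(z)$ and $d=\delta_x-\delta_{x'}$.

1. No cell with letter $1$ has head $x'$.
2. Some $\Psi=\sum_{|u|=2l}a_uT_u$ with $\sum|a_u|\le1$ satisfies $\|\Psi^i-\frac12d^\top d\|\le n^{-i/25}$ for all $i\ge1$.
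3. For each letter $c$, some word $u$ of length $2l$ has $dT_u=\delta_z-\delta_{f_c(z)}$.
4. At least $n^{0.99}$ states are reachable from $z$ and reach $z$ within $l$ steps.

**Proposition 6 (Anchors survive edits).** *There is a set $\mathcal B$ of tables of probability at least $1/n$ such that every table within $n^{3/5}$ cell edits of $\mathcal B$ has an anchor. A random table has an anchor with probability at least $1-\exp(-n^{1/5}/2)$.*

**Why the other states cancel.** Consider words that carry $x,x'$ to two given states and carry no other state there. Weight a word by $+1$ or $-1$ according to the order in which the two arrive. Exchanging the heads of two suitable cells exchanges the ends of the two paths and leaves any specified third trajectory unchanged. Its contribution to the signed average therefore almost cancels. The action on $d$ is exact, so taking powers removes the remaining error. Appendix B gives the proof.

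## 4 Learning across exceptional regions

Call a state *live* if it reaches at least $15s$ states. Put $\rho=15s+\lceil60\log n\rceil$, and let $G(z)$ be the set of states reached from $z$ within $\rho$ steps. The *surplus* of a weakly connected graph is its number of arcs, minus its number of states, plus one. It cannot increase on passing to a connected subgraph.

**Proposition 7 (Reachability).** *For $1\le s\le n^{1/10}$, the following hold for every live $z$ outside a table event of probability $n^{-s}/2$.*

*(a) $|G(z)|>3n/4$.*

*(b) If at least $n^{0.99}$ states reach $z$ within $l$ steps, then every live state has a path to $z$ of every length at least $2(\rho+l+1)$.*

*(c) For $y\notin G(z)$, the states reachable from $y$ without entering $G(z)$ induce a graph of surplus less than $8s$.*

Let $\mathcal G_{n,s}$ consist of the tables that satisfy (a)–(c) and have an anchor. It has probability at least $1-n^{-s}$. Fix such a table and an anchor $z$, and put $G=G(z)$ and $\eta=\epsilon/(100m^2)$. The learner never identifies $z$ or $G$.

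**Lemma 8 (Observable differences).** *There is $L=O(s+\log(n/\eta))$, computable from $n,s,\eta$, with the following property. If a probability row $p$ gives mass at least $\eta^2$ to live states, then for each $y\in G$ there are coefficients satisfying*
$$\sum_{|w|=L}|a_w|\le\frac{2n^2}{\eta^2},\qquad\Big\|\sum_{|w|=L}a_w\,pT_w-(\delta_y-\delta_z)\Big\|_1\le\eta .$$

**Lemma 9 (Excursions).** *Put $b=15s+2\lceil\log_2((n+1)/\eta^2)\rceil$. From any $y\notin G$, a run on uniform letters visits $b$ or more distinct states before entering $G$ with probability at most $\eta^2$.*

Appendix C proves these three statements. An excursion may last arbitrarily long. Only its number of distinct states is bounded.

**One list for all excursions.** A *pattern* is a rooted partial binary automaton with at most $b$ states, all reachable from the root, and surplus at most $15s$. Choosing a spanning tree and then the other arcs gives at most $4^b(2b^2+1)^{15s}$ patterns. Let $\mathcal U$ be the partial automaton whose state records a pattern, a current state in it, and the set of its arcs used so far. Since $b^{30s}\le(30s)!\,e^b$,
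$$|\mathcal U|\le(n/\eta)^{O(1)}s^{O(s)}.\tag2$$

Let $\mathcal E_t$ list, for all pairs of states of $\mathcal U$, the indicator that a $t$-letter word leads from the first to the second. For $t\ge1$, fixing the first letter turns a member of $\mathcal E_t$ into zero or a member of $\mathcal E_{t-1}$. Each of the following is a signed sum of at most $|\mathcal U|$ members: the constant $1$, the indicator of a given last letter, and the label function from a state that is not live.

The learner builds spaces $U_j$ of functions of the letters $j+1,\ldots,m$, under the uniform $L^2$ norm. Write $\widetilde U_j=L^2(\{0,1\})\otimes U_{j+1}$. For a list $X$ in $\widetilde U_j$, the routine $\operatorname{Fit}(X,d)$ returns an orthonormal basis of a subspace $V\subseteq\widetilde U_j$ of dimension at most $d$. This subspace minimizes $(\sum_{g\in X}\operatorname{dist}(g,V)^2)^{1/2}$ to within a precision $\zeta$ fixed in Appendix D.

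> **Algorithm 1. Learning at confidence $n^{-s}$.** Perform steps 1–3 for each $h\in\{0,\ldots,m\}$, with $j_0=\min(h,L)$.
>
> 1. Put $U_m=\mathbb R$. For $j=m-1,\ldots,h$, take the *generators* $\mathcal X_j=\mathcal E_{m-j}$. Project them onto $\widetilde U_j$ and obtain $U_j$ by applying Fit with dimension $|\mathcal X_j|$. Then put $V_h=U_h$.
> 2. For $j=h-1,\ldots,j_0$ and each $L$-letter word $w$, consider the mean label given that letters $j-L+1,\ldots,j$ spell $w$, as a function of the later letters. Estimate its projection $M_w$ onto $\widetilde U_j$ to norm error $\zeta$. Obtain $V_j$ by applying Fit to these estimates with dimension $n$. Form $U_j$ as in step 1 from
> $$\mathcal X_j=\{e\otimes e'\otimes g:\ e\in\mathcal E_{i-j},\ e'\in\mathcal E_{i'-i},\ g\text{ in the basis of }V_{i'},\ j\le i\le i'\le h\}.$$
> 3. Estimate the projection of $F$ onto $L^2(\{0,1\}^{j_0})\otimes U_{j_0}$ to norm error $\eta$. Its sign is a candidate.
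> 4. Estimate every candidate's risk to within $\epsilon/4$ and return the best.

Each newly learned space $V_j$ has dimension at most $n$, so the generator lists do not grow from one step to the next beyond a fixed polynomial bound. Appendix D shows that the errors accumulate only polynomially, which proves Theorem 2.

**Deducing the corollaries.** If $\log(1/\delta_n)=O(\log^2n/\log\log n)$, Theorem 2 applies with $s=O(\log n/\log\log n)$, and $s^{Cs}$ is polynomial. Otherwise put $s=\lfloor\min\{\log_n(1/\delta_n),n^{1/10}\}\rfloor$. Along a subsequence, $s\log s/\log n\to\infty$, and Theorem 1 at $m=n$ excludes polynomial cost. This proves Corollary 3.

At most $(2n^2)^t$ tables lie within $t$ edits of a given table. The tables within $t$ edits of the complement of $\mathcal G_{n,4t}$ thus have probability at most $(2n^2)^tn^{-4t}\le n^{-t}$. Conversely, $t$ edits install any automaton from Lemma 5 with $j=\lfloor t/4\rfloor$. This proves Corollary 4.

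## 5 Related work

**Random automata.** Cheng [7] is the closest work. Besides the upper bound for fixed $\beta$, he proves that failure probability $\Omega(1/n)$ is unavoidable if polynomially many examples must yield a predictor correct on *every* word of length $n$. Theorem 1 concerns constant risk. He also allows an adversary to replace up to $n^{1-a}$ rows by a closed subautomaton, with overhead $t^{O(t)}$ for $t$ unknown rows. Corollary 4 removes closedness in a smaller range and shows that statistical queries need this overhead. Our fiber estimate follows his, and the nested spaces of transition indicators extend his treatment of closed components. The searches in Appendix C are of the kind used in [1, 7].

**Lower bounds.** The statistical-query bounds of Angluin et al. [3] use an input distribution that depends on the automaton. Daniely and Vardi [8] prove conditional hardness for worst-case automata under uniform inputs. Giapitzakis et al. [10] construct $K!$ nearly uncorrelated $K$-state semiautomata over an alphabet of order $K^3\log K$. Lemma 5 shares their idea of mixing a product of permutation automata, but is explicit and uses two letters. Its last step is the argument of Blum et al. [4].

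**Tools.** Counting collisions along exposed paths goes back to Broder and Shamir [6]. Our involution adapts the path exchange of Lindström [13]. The passage from $\mathcal B$ to almost all tables is the blowing-up argument [2]. The nested projections come from tensor-train decomposition [15], and Hur et al. [11] estimate tensor trains from samples using sketches on the left of each cut.

## 6 Discussion and open problems

The constant $C$ in Theorem 2 is very large, and the constants in the exponents of the two bounds do not match. The upper bound also stops at $s=n^{1/10}$. What is the cost between that point and the worst case?

For learners that see individual examples, our lower bound is a reduction. Passing the limit in Corollary 3 would require learning all $K$-state automata from uniform words in time $K^{\theta K}\operatorname{poly}(m/\epsilon)$ for every $\theta>0$. We do not know whether this is possible.

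---

**Proof route for Theorem 2.**
$$\underbrace{\text{cancellation and anchors}}_{\text{Appendix B}}\ \longrightarrow\ \underbrace{\text{observable differences}}_{\text{Appendix C}}\ \longrightarrow\ \underbrace{\text{risk and cost}}_{\text{Appendix D}}$$

We use McDiarmid's inequality [14] in this form. If a function $X$ of $N$ independent variables changes by at most one with each variable, then each of the events $X-\mathbb EX\ge t$ and $X-\mathbb EX\le-t$ has probability at most $e^{-2t^2/N}$.

## A A factorial family of binary automata

*Proof of Lemma 5.* Use states $\mathbb Z_K$, start $0$ and any fixed balanced signs $\xi$. Letter $0$ adds one. Letter $1$ acts by a permutation $\sigma$ that exchanges $0$ and $1$, permutes $\{2,\ldots,j-1\}$ arbitrarily, and fixes $j,\ldots,K-1$. There are $N=(j-2)!$ choices, with label functions $F_\sigma$.

**Connectivity.** For $\sigma\ne\sigma'$, run both automata on a common word. Letter $0$ is transitive on each set $C_d=\{(v,v+d):v\in\mathbb Z_K\}$. Letter $1$ makes the following connections.

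- For $1\le d\le j$, it sends $(-d,0)\in C_d$ into $C_{d+1}$.
- For $j\le d<K$, it sends $(0,d)\in C_d$ into $C_{d-1}$.
- It moves some point of $C_0$ out of $C_0$, since $\sigma\neq\sigma'$.

Both letters permute $\mathbb Z_K^2$, so the product is strongly connected. Letter $1$ fixes $o=(j,j)$. Hence every pair reaches $o$ by a word of length exactly $t=K^2$.

**Correlation.** Let $T_0,T_1$ be the product's permutation matrices and $P=(T_0+T_1)/2$. Take a unit vector $g$ with sum zero. The parallelogram law gives $\|(T_c-P)P^ig\|^2=\|P^ig\|^2-\|P^{i+1}g\|^2$. Telescoping and Cauchy–Schwarz give
$$\|T_wg-P^tg\|^2\le t(1-\|P^tg\|^2)\qquad(|w|=t).$$
For each pair $v$, use a word leading from $v$ to $o$ and keep only coordinate $v$. Summing over $v$ yields
$$\|P^tg\|^2\le\|P^tg-g(o)\mathbf 1\|^2\le K^4(1-\|P^tg\|^2).$$
Thus $\|P^tg\|\le e^{-1/(4K^4)}$. The vector $\xi\otimes\xi$ has sum zero and norm $K$, so
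$$|\mathbb EF_\sigma F_{\sigma'}|=|P^m(\xi\otimes\xi)(0,0)|\le Ke^{-64K^2}\le1/N .$$

**Queries.** The Gram matrix of the $F_\sigma$ has norm at most two. Hence $\sum_\sigma(\mathbb EgF_\sigma)^2\le2$ whenever $|g|\le1$. Write a query as $\chi(w,y)=g_0(w)+yg_1(w)$, where $|g_1|\le1$. The oracle answers $\mathbb Eg_0$ when this is permitted, and the true value otherwise.

Fix the learner's coins and consider the run in which all answers are $\mathbb Eg_0$. Each answer is forbidden for at most $2/\tau^2$ targets. The output has risk at most $1/4$, and hence correlation at least $1/2$, for at most eight targets. Averaging over the coins gives $N/2\le2q/\tau^2+8$. ∎

## B Anchors from signed words

Put
$$\alpha=0.001,\qquad r=15000,\qquad k=\lceil(2r+1)\log_2n\rceil,\qquad l=4rk.$$
Let $P=(x,x')$ and $Q=(y,y')$ be ordered pairs of distinct states. A word $u$ *links* $P$ to $Q$ if it carries $x$ to $y$ and $x'$ to $y'$ along paths that together visit no state twice. It *isolates* $P$ to $Q$ if, in addition, $f_u^{-1}(\{y,y'\})=\{x,x'\}$.

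For $|u|=l$, let $\phi_{PQ}(u)$ be $1$ if $u$ isolates $P$ to $(y,y')$, $-1$ if it isolates $P$ to $(y',y)$, and $0$ otherwise. Write $d_P=\delta_x-\delta_{x'}$, and let $\mathbb E_u$ average over words of length $l$.

### B.1 Collisions and private cells

Name $J_0$ states and expose at most $J$ cells in succession, each with a named tail. A head becomes named when it is revealed. A *collision* is an exposure whose head was already named. Sequential conditioning gives
$$\Pr(\text{at least }c\text{ collisions})\le\big(J(J+J_0)/n\big)^c.\tag3$$

A list of words $u^1,u^2,\ldots$ of equal length is *generic* if no $k$-letter string occurs at two different positions in the list. In uniform words, two fixed positions agree with probability $2^{-k}$, even if they overlap. So at most $r$ uniform words of length at most $l$ fail to be generic with probability at most $n^{-2r}$.

A triple $(i,t,v)$ represents being at $v$ after $t$ letters of $u^i$. Unless the word has ended, it *uses* the cell $(v,u^i_{t+1})$ and has successor $(i,t+1,f_{u^i_{t+1}}(v))$. Consider a family of triples closed under successors. A cell is *private* if exactly one triple uses it. A state is a *fork* if both its cells are used. A state is *special* if it is a fork or occurs at the end of a word.

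**Lemma 10.** *Suppose the words are generic and the family has $S$ special states. Take paths in the family that together visit no state twice. At most $kS$ of their steps use a cell that is not private.*

*Proof.* If two triples use the same cell, advance both. Their states agree while their letters agree, and their letters cannot agree $k$ times. Within $k-1$ steps they therefore reach a fork or the end of one word. Each special state occurs at most once on the given paths, so it accounts for at most $k$ steps. ∎

### B.2 Cancellation on a typical table

**Lemma 11.** *With probability at least $1-n^{-10}$, the following hold simultaneously.*

*(a) Every fiber of $f_u$ with $|u|\le l$ has at most $n^\alpha$ states.*

*(b) For all $P,Q$, a uniform word of length $l$, or of length $l/2$, links $P$ to $Q$ with probability at most $n^{-2+\alpha}$.*

*(c) $|\mathbb E_u\phi_{PQ}\,g|\le n^{-10}$ whenever $g(u)=T_u(v,v')$ with $v'\notin Q$, or $g=\phi_{P'Q'}$ with $Q'$ disjoint from $Q$.*

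*Proof.* (a) Fix a word, an endpoint and $j=\lceil\log n\rceil$ other states. If all $j$ are mapped to the endpoint, their paths join $j+1$ components and require $j$ collisions. By (3), the $j$th factorial moment of the fiber size, not counting the endpoint, is at most $(3j^2l^2)^j$. Markov's inequality gives failure probability $n^{-\omega(1)}$. There are polynomially many words and endpoints.

(b) We may assume $P$ and $Q$ are disjoint. Name their four states and expose, one by one, the $2r$ paths from $P$ along $r$ generic words. Suppose all these words link $P$ to $Q$ with $c<2r$ collisions.

If $N$ states are named at the end, then $N-4+c$ cells were exposed. Every named state outside $Q$ has an exposed cell. So there are at most $c-2$ forks outside $Q$, and at most $c$ special states. By Lemma 10, every path has a private cell and thus exposes a new cell. The last new cell on a path leads to $Q$ or to the tail of a cell exposed by an earlier path. It is a collision. This gives $c\ge2r$, a contradiction.

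By (3), the linking probability has $r$th moment at most $n^{-2r+o(1)}$. It exceeds $n^{-2+\alpha}$ with probability at most $n^{-15+o(1)}$. There are at most $2n^4$ cases.

(c) Put $Z=Q\cup\{v'\}$ or $Z=Q\cup Q'$, as appropriate. Fix generic words $u^1,u^2$ and let $X=\prod_{i=1}^2\phi_{PQ}(u^i)g(u^i)$. Let $\mathcal O$ be the family of all triples whose remaining letters lead into $Z$. This family and its successor map determine $X$.

If $X\ne0$, let $(x_t),(x'_t)$ be the paths from $P$ along $u^1$. Call $t<l$ *free* if both cells used at time $t$ are private in $\mathcal O$. At the first free time, exchange the heads of these two cells. Write $c=u^1_{t+1}$ for their letter.

We claim that $\mathcal O$ is unchanged. It is built backward from $Z$ by taking preimages, one level at a time. The exchange alters $f_c^{-1}(S)$ only if $S$ contains exactly one of $x_{t+1},x'_{t+1}$. At the chosen step, the level contains both. At any other step with letter $c$ it contains neither, by privacy. Backward induction proves the claim.

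Only the successors of $(1,t,x_t)$ and $(1,t,x'_t)$ change, and these are exchanged. So $\phi_{PQ}(u^1)$ changes sign and the other three factors are preserved. The free times are also preserved. We have a sign-reversing involution on tables, and therefore
$$|\mathbb E_AX|\le\Pr(X\ne0\text{ and no time is free}).$$

On the latter event, Lemma 10 gives at least $l/k-4\ge40$ forks outside $Z$. Choose $40$ such states, and a triple using each of their cells, in at most $n^{40}(2l)^{80}$ ways. Name these states and $Z$, and expose the $80$ forward paths. Suppose they all end in $Z$ and $N$ states are then named. At least $N-|Z|+40$ cells were exposed, of which $N-|Z|-40$ named a new state. There were thus at least $80$ collisions, and (3) gives $|\mathbb E_AX|\le n^{-40+o(1)}$.

Averaging over $u^1,u^2$ gives $\mathbb E_A(\mathbb E_u\phi_{PQ}g)^2\le n^{-40+o(1)}$. Markov's inequality and a union bound over at most $2n^8$ cases finish the proof. ∎

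Call the event of Lemma 11 $\mathcal T$. We need two consequences.

First let $\omega_\pm=\Pr_u(\phi_{PQ}=\pm1)$ and $\omega_{PQ}=\omega_++\omega_-$. The matrix $\mathbb E_u\phi_{PQ}T_u$ has $P\times Q$ block $\left(\begin{smallmatrix}\omega_+&-\omega_-\\-\omega_-&\omega_+\end{smallmatrix}\right)$. The other entries in these rows and columns vanish, and all remaining entries have size at most $n^{-10}$. Every row sums to $\omega_+-\omega_-$, so $|\omega_+-\omega_-|\le n^{-9}$. Hence
$$\big\|\mathbb E_u\phi_{PQ}T_u-\tfrac12\omega_{PQ}\,d_P^\top d_Q\big\|\le2n^{-9}.\tag4$$

Second, for fixed $u$ and $Q$, at most $8n$ choices of $(P',Q')$ have $Q'$ meeting $Q$ and $\phi_{P'Q'}(u)\ne0$. By (b) and (c), each absolute row sum of the Gram matrix of the $\phi_{PQ}$ is at most $16n^{-1+\alpha}+n^{-6}$. Thus every real function $g$ satisfies
$$\sum_{P,Q}(\mathbb E_u\phi_{PQ}\,g)^2\le17n^{-1+\alpha}\,\mathbb E_ug^2.\tag5$$

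### B.3 Many candidates for an anchor

A *frame* is a tuple $(z,x',y,y')$ such that $f_1^{-1}(x')=\varnothing$ and the six states $z,f_0(z),x=f_1(z),x',y,y'$ are distinct. Put $P=(x,x')$ and $Q=(y,y')$. The four *weights* of the frame are the probabilities that a uniform $l$-letter word

1. isolates $P$ to $Q$;
2. isolates $Q$ to $P$;
3. links $Q$ to $(z,f_0(z))$;
4. links $Q$ to $(z,f_1(z))$.

The frame is *heavy* if every weight is at least $n^{-2-5\alpha}$. Let $\mathcal B$ consist of the tables in $\mathcal T$ with at least $n^{4-5\alpha}$ heavy frames.

**Lemma 12.** *$\Pr(\mathcal B)\ge1/n$.*

*Proof.* Let $\Sigma$ be the sum over frames of the product of their weights. We first show that $\mathbb E\Sigma\ge n^{-4-o(1)}$.

Fix six distinct states and words $u^1,\ldots,u^4$ for the four requirements. Assume that $u^2$ begins and ends with $0$, that $u^3$ begins with $10$, and that $u^4$ begins with $11$ and ends with $1$. This retains a fraction $2^{-7}$ of the choices. Plant the two cells of $z$ and the eight required paths. Use distinct new interior states, except that $u^3$ and $u^4$ share their first steps. There are $8l$ cells and $8l-10$ interior states. Different choices of interior states give disjoint events, of total probability $(1-o(1))n^{-10}$.

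Condition on one planting. A *query* $(v,c)$ asks for the unplanted cells with letter $c$ and head $v$. On each of the four paths for $u^1,u^2$, query the state at each level $1\le t\le l$ with the $t$th letter of its word. The tails found lie at level $t-1$. Query them in the same way, continuing down to level zero. Also query $(x',1)$, treating it as a root at level one.

The only planted cells entering a queried state with its queried letter belong to these four paths. So if no state is found at level zero, both isolations hold and $f_1^{-1}(x')=\varnothing$.

Fix an ordered forest of answers with no node at level zero, with $N\le n^{1/4}$ nodes and offspring numbers $c_1,\ldots,c_N$. Label its nonroot nodes by distinct unplanted states, increasingly among siblings. This can be done in $(1-o(1))n^{\sum c_i}/\prod c_i!$ ways. The prescribed cells cost $n^{-\sum c_i}$. No other cell answers a query with probability at least $(1-o(1))e^{-N}$. The forest therefore has probability at least $(1-o(1))\prod_ie^{-1}/c_i!$. This product is its probability under independent Poisson$(1)$ branching.

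Let $q_t$ be the probability that generation $t$ of that branching process is empty. From $q_0=0$, $q_{t+1}=e^{q_t-1}$ and $e^{-2a}\ge(1-a)/(1+a)$ for $a\ge0$, induction gives $q_t\ge t/(t+2)$. The branching forest stopped at level zero has expected size $O(l^2)$. The conditional probability we need is thus at least
$$(1-o(1))\Big(q_1\prod_{t=1}^lq_t^4-O(l^2n^{-1/4})\Big)=\Omega(l^{-8}).$$
Summing over the six states proves the bound on $\mathbb E\Sigma$.

Always $\Sigma\le n^4$, so the complement of $\mathcal T$ contributes at most $n^{-6}$. On $\mathcal T$, a table with $H$ heavy frames has $\Sigma\le Hn^{-8+4\alpha}+n^{-4-2\alpha}$. Therefore $\mathbb E[H\mathbf 1_{\mathcal T}]\ge n^{4-4\alpha-o(1)}$. Since $H\le n^4$, the lemma follows. ∎

### B.4 Editing the table

*Proof of Proposition 6.* Let $A$ differ from $A^\circ\in\mathcal B$ in at most $n^{0.6}$ cells. Frames, weights and $\phi_{PQ}$ refer to $A^\circ$. Write $T_u$ and $T^\circ_u$ for the word matrices of the two tables, and $\Delta_u=T_u-T_u^\circ$.

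Let $D$ contain the old and new heads of the edited cells. Call a state *dirty for $u$* if in $A^\circ$ it is reached from $D$ by a possibly empty suffix of $u$. There are at most $2(l+1)n^{0.6}$ dirty states. Every other state has the same backward tree along $u$ in both tables, because states outside $D$ keep their preimages. By Lemma 11(a), at most $n^{0.602}/4$ states have a dirty image under $u$ in $A^\circ$. Only their rows of $\Delta_u$ can be nonzero, so
$$\|\Delta_u\|_F^2\le n^{0.602},\qquad\|T_u\|\le2n^{0.301}.$$

Set $\phi'_{PQ}(u)=0$ if $Q$ contains a dirty state, and $\phi'_{PQ}(u)=\phi_{PQ}(u)$ otherwise. Put $\kappa_{PQ}=\mathbb E_u|\phi_{PQ}-\phi'_{PQ}|$. For fixed $u$ and $P$, at most two $Q$ have $\phi_{PQ}(u)\neq0$. Counting the affected $P$, and applying (5) to each entry of $\Delta_u$, gives
$$\sum_{P,Q}\kappa_{PQ}\le n^{1.602},\qquad\sum_{P,Q}\|\mathbb E_u\phi_{PQ}\Delta_u\|_F^2\le17n^{-0.397}.$$
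So all but $2n^{3.962}$ choices of $(P,Q)$ satisfy
$$\kappa_{PQ}\le n^{-2.36},\qquad\|\mathbb E_u\phi_{PQ}\Delta_u\|_F\le n^{-2.05}.\tag6$$

**Choosing a frame.** Discard the following heavy frames.

- Those for which (6) fails at $(P,Q)$ or $(Q,P)$. Since $x$ leaves at most $n^\alpha$ choices of $z$, there are at most $4n^{3.963}$.
- Those with $x'\in D$ or with an edited cell at $z$. There are at most $3n^{3.6}$.
- Those for which words with a dirty endpoint carry more than half of the third or fourth weight.

To count the last group, fix $u$ and a letter $c$. At most $n^{0.602}$ states $z$ have $z$ or $f_c(z)$ dirty. For each, $u$ links at most $n^{2\alpha}$ pairs $Q$ to $(z,f_c(z))$. Hence at most $2n^{2.609}$ choices of $(z,Q)$ lose weight $n^{-2.005}/2$. Allowing for $c$ and $x'$ gives at most $4n^{3.609}$ frames.

There were at least $n^{3.995}$ heavy frames, so one remains. We verify that its state $z$ is an anchor of $A$. Property 1 holds because $x'\notin D$.

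**The rank-one matrix.** Put $\omega'=\mathbb E_u|\phi'_{PQ}|\ge n^{-2.005}/2$, and define $\Phi$ and $R$ by
$$\Phi=\frac1{\omega'}\mathbb E_u\phi'_{PQ}T_u=\tfrac12d_P^\top d_Q+R.$$
The absolute values of the word coefficients in $\Phi$ sum to one. By (4) and (6),
$$\|R\|\le\frac{2n^{-9}+n^{-2.05}+(1+2n^{0.301})\kappa_{PQ}}{\omega'}\le n^{-1/25}.$$
Every contributing word still isolates its pair in $A$. Therefore $d_P\Phi=d_Q$ and $\Phi d_Q^\top=d_P^\top$ exactly, which means $d_PR=0$ and $Rd_Q^\top=0$. Define $\Phi',R'$ in the same way for $(Q,P)$, and take $\Psi=\Phi\Phi'$. All mixed terms vanish, leaving
$$\Psi^i=\tfrac12d_P^\top d_P+(RR')^i.$$
This is property 2.

**The connecting words.** A surviving word from $P$ to $Q$, followed by one from $Q$ to $(z,f_c(z))$, gives property 3. For property 4, consider the surviving words for the third weight and the midpoint of their path from $y$ to $z$. Apply Lemma 11(b) to both halves and sum over the other path's midpoint. A given state is the midpoint with probability at most $n^{-3+2\alpha}$. There are thus at least $n^{0.993}/2$ midpoints. Each reaches $z$ in $l/2$ steps and is reachable from $z$ through $x$ and $y$.

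**Passing to almost every table.** The edit distance to $\mathcal B$ changes by at most one with each of the $2n$ cells. It is zero with probability at least $1/n$, so McDiarmid's inequality bounds its mean by $\sqrt{n\log n}$. A second application shows that it exceeds $n^{3/5}$ with probability at most $\exp(-n^{1/5}/2)$. ∎

## C Reaching the anchor and its neighborhood

### C.1 Three searches

*Proof of Proposition 7.* (a) Search breadth first from a fixed state. The successive heads are independent uniform draws, and we extend this sequence if the search ends. Let $N_h$ count the distinct values among the first $2h$ draws. If a ball has $h$ states, the next ball has at least $N_h$.

Having $N_h<1.5h$ requires more than $h/2$ repetitions. For $h\le n/64$ this has probability at most $4^h(2h/n)^{h/2}=(32h/n)^{h/2}$. That bound is at most $2^{-h/2}$, and at most $n^{-h/5}$ when $h\le\sqrt n$. For $n/64\le h\le3n/4$ we have $\mathbb EN_h\ge n(1-e^{-2h/n})\ge1.03h$. McDiarmid's inequality then gives $N_h\ge1.02h$ outside probability $e^{-\Omega(n)}$.

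Sum over roots and over $15s\le h\le3n/4$. Outside probability $2n^{1-3s}+e^{-\Omega(\sqrt n)}$, every ball in this size range grows by a factor $1.02$. A live state reaches $15s$ states within $15s$ steps, and $1.02^{60\log n}>n$. This proves (a).

(b) Fix states $y,z$. Search backward from $z$ until a distance layer $Z$ first has at least $\sqrt n$ states, at radius $r_1$. Search forward from $y$ until a layer $Y$ first has at least $n^{3/4}$ states, at radius $r_2$. Let $I$ and $O$ be the unions of the earlier backward and forward layers.

We continue only if $r_1\le l$, $r_2\le\rho$ and $|Z|\le n^{0.7}$. The last condition holds when all in-degrees are at most $n^{1/5}$. By the binomial tail, this fails with probability $e^{-\Omega(n^{1/5})}$.

Given both searches, the cells with tails outside $I\cup Z\cup O$ have independent heads, uniform on $[n]\setminus I$. Fix $1\le i\le\rho+l+1\le2n^{1/9}$. From each of $\lfloor n^{0.7}\rfloor$ states in $Y\setminus(I\cup Z)$, follow letter $0$ for $i$ steps. Abandon a trial if, before its last step, it lands in $I\cup Z\cup O\cup Y$ or on a state seen in this or an earlier trial. There are at most $n^{0.87}$ such states.

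Every cell read is new, and each trial ends in $Z$ with conditional probability at least $n^{-1/2}/2$. Outside probability $e^{-\Omega(n^{1/5})}$, we therefore have a path of length $r_1+r_2+i$ for every such $y,z,i$.

Under (a) and the hypothesis of (b), the conditions on $r_1,r_2$ hold for every live $y$. In particular $y$ reaches $z$ within $\rho+l+1$ steps. Taking $y=z$ gives closed walks of all lengths from $J+1$ to $2J+1$, where $J=r_1+r_2\le\rho+l$. Concatenating them gives every length above $J$. This proves (b).

(c) Expose the cells that determine $G(z)$, and suppose $|G(z)|>3n/4$. The cells with tails outside $G(z)$ are still uniform. Search from $y$ without entering $G(z)$, and put $h=\lceil20s\log n\rceil$. If more than $h$ states are found, at least $h$ of the first $2h$ heads lie outside $G(z)$. This has probability at most $\Pr(\operatorname{Bin}(2h,1/4)\ge h)\le(3/4)^h\le n^{-5s}$.

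Otherwise, surplus $8s$ requires $8s$ collisions among $2h$ cells. By (3) this has probability at most $n^{-6s}$. Sum over $y,z$. The total failure probability in (a)–(c) is at most $2n^{-2s}+2n^{-3s}+e^{-\Omega(n^{1/5})}\le n^{-s}/2$. ∎

### C.2 Observable differences

*Proof of Lemma 8.* Let $i$ be least with $n^{-i/25}\le\eta^3/(2n^3)$, and put
$$L=2(\rho+l+1)+1+2li+2l+\rho .$$
Fix a letter $c$ and a word $v$ with $|v|<\rho$. Some live state has mass at least $\eta^2/n$. By Proposition 7(b), a word $w_0$ of length $L-1-2li-2l-|v|$ takes it to $z$. The row $\mu=pT_{w_01}$ has $\mu(x)\ge\eta^2/n$ and $\mu(x')=0$. With $u$ from anchor property 3,
$$\frac2{\mu(x)}\,\mu\Psi^iT_uT_v=(\delta_z-\delta_{f_c(z)})T_v+\text{error}.$$
The error has $\ell^1$ norm at most $(2n/\eta^2)\sqrt n\,n^{-i/25}\le\eta/n$. The left side combines rows $pT_w$ with $|w|=L$, and its absolute coefficients sum to at most $2n/\eta^2$.

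If $y=f_{c_1\cdots c_t}(z)$ with $t\le\rho\le n$, apply this to each term of
$$\delta_z-\delta_y=\sum_{j=1}^t(\delta_z-\delta_{f_{c_j}(z)})T_{c_{j+1}\cdots c_t}.\qquad∎$$

### C.3 Excursions

*Proof of Lemma 9.* Choose a spanning out-tree, rooted at $y$, of the graph in Proposition 7(c). Fewer than $8s$ arcs lie outside the tree. Let $J$ contain their tails and all tree ancestors of those tails. Call a cell with tail in $J$ *retaining* if it is one of these extra arcs or a tree arc into $J$. Every state of $J$ has a retaining cell, and there are at most $|J|+8s$ in all. So at most $8s$ states have two.

After a nonretaining cell, the run cannot return to $J$ before entering $G$. To visit more than $8s+j$ states of $J$, it must choose the unique retaining cell on its first visits to $j$ states. This has probability at most $2^{-j}$.

Outside $J$ the run follows tree arcs, so distinct words lead to distinct states. It stays there for $j$ steps with probability at most $n2^{-j}$. Take $j=\lceil\log_2((n+1)/\eta^2)\rceil$ and note that $8s+2j<b$. ∎

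## D Risk and cost of the learner

*Proof of Theorem 2.* Let $N$ be a common bound on $n$, $2^L$, $|\mathcal U|$ and the sizes of all generator lists. Since $\dim V_j\le n$ for $j<h$ and $\dim V_h\le|\mathcal U|^2$, (2) allows $N=(nm/\epsilon)^{O(1)}s^{O(s)}$. Set
$$\zeta=\frac{\eta^3}{10(m+1)^3N^3}.$$
Assume that all estimates have their prescribed accuracy.

Fixing the first letter of a generator at level $j$ gives zero, a generator at level $j+1$, or a member of $U_{j+1}$. Induction therefore puts every generator at level $j$ within $m\zeta$ of $U_j$.

Let $p_j$ be the law of the state after $j$ letters. We analyze the least $h$ at which the live states have mass at most $\eta^2$, taking $h=m$ if there is none.

**The learned spaces contain the differences.** Let $F_y^j$ be the label function on $m-j$ letters from state $y$. Let $X_y^j$ and $Y_y^j$ be its projections onto $U_j$ and $\widetilde U_j$. For a family $H=(H_y)$ of functions, define $(SH)_y(cv)=H_{f_c(y)}(v)$. The operator $S$ does not increase $\max_y\|H_y\|$. Moreover $Y^j=SX^{j+1}$, and $X^j_y$ is the projection of $Y^j_y$ onto $U_j$.

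For $j_0\le j<h$ we have $M_w=\sum_y(p_{j-L}T_w)(y)\,Y_y^j$. These vectors span at most $n$ dimensions, so each lies within $(2^{L/2}+2)\zeta$ of $V_j$. Lemma 8 applies to $p_{j-L}$ and gives
$$\operatorname{dist}(Y^j_y-Y^j_z,V_j)\le2\eta\qquad(y\in G).\tag7$$

**A comparison family.** For $y\in G$ and $j<h$, let $g_y^j$ be the projection of $Y_y^j-Y_z^j$ onto $V_j$. Put $g^h_y=X^h_y-X^h_z$. All these vectors have norm at most two. Define $H^h=X^h$ and, for $j<h$,
$$H^j_y=\begin{cases}(SH^{j+1})_z+g_y^j,&y\in G,\\(SH^{j+1})_y,&y\notin G.\end{cases}$$
Write $D_j=\max_y\|X^j_y-H^j_y\|$. By (7), in both cases
$$\|Y_y^j-H_y^j\|\le D_{j+1}+2\eta.\tag8$$
We claim that if $D_i\le1$ for $j<i\le h$, then every state $y$ satisfies
$$\operatorname{dist}(H^j_y,U_j)\le3\eta.\tag9$$

Both successors of $z$ lie in $G$. For $y\in G$, unfolding the definition therefore gives
$$H^j_y=g^j_y+\sum_{i=j+1}^h\sum_{c=0}^1\mathbf 1\{w_i=c\}\otimes g^i_{f_c(z)}+1\otimes H_z^h.\tag{10}$$
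This is a combination of functions $e'\otimes g$, with $e'\in\mathcal E_{i-j}$ and $g$ in the basis of $V_i$. Its absolute coefficients sum to at most $4(m+1)N^2$.

For $y\notin G$, run from $y$ at time $j$ until the first time $i$ at which the run is in $G$ or $i=h$. If it is then at $y'$, the value of $H_y^j$ equals that of $H_{y'}^i$ on the remaining letters. Discard the runs that visited at least $b$ states outside $G$. Since $\|H^i_{y'}\|\le2$, Lemma 9 bounds the norm of the discarded part by $2\eta$.

For any other run, the arcs used form a pattern, by Proposition 7(c). Group these runs by stopping time, pattern and final state. There are at most $(m+1)N$ groups, and the indicator of each belongs to $\mathcal E_{i-j}$. Either $y'\in G$, so that $H^i_{y'}$ has the form (10), or $i=h$, so that it lies in $V_h$.

In both cases, $H_y^j$ is within $2\eta$ of a combination of generators whose absolute coefficients sum to at most $4(m+1)^2N^3$. Replacing each generator by its projection onto $U_j$ costs at most $\eta$ in total. This proves (9).

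**Accumulated error.** Since $X^j_y$ is the projection of $Y^j_y$ onto $U_j$, both $\|X_y^j-H_y^j\|$ and $\|Y^j_y-X^j_y\|$ are at most
$$\|Y_y^j-H_y^j\|+\operatorname{dist}(H^j_y,U_j)\le D_{j+1}+5\eta.$$
Starting from $D_h=0$, induction bounds both by $5m\eta\le1$.

Let $\Pi_j$ project onto $L^2(\{0,1\}^j)\otimes U_j$. For $j_0\le j<h$,
$$\|\Pi_{j+1}F-\Pi_jF\|^2=\sum_yp_j(y)\|Y^j_y-X^j_y\|^2\le(5m\eta)^2.$$
If $h=m$, then $\Pi_hF=F$. Otherwise the live states have mass at most $\eta^2$ at time $h$, and every other $F_y^h$ is within $Nm\zeta\le\eta$ of $U_h$. In either case $\|F-\Pi_hF\|\le2\eta$.

The estimate in step 3 is consequently within $3\eta+5m^2\eta\le\epsilon/10$ of $F$. Its sign has risk at most its squared error, which is below $\epsilon/2$. Step 4 returns a predictor of risk at most $\epsilon$.

**Queries and samples.** Every estimate is assembled from numbers $\mathbb E[Fg]$, where $g$ is known and $\mathbb Eg^2\le2^L$. Accuracy $\zeta'=\zeta/(2N)$ for each suffices. Clipping $g$ at magnitude $2^{L+1}/\zeta'$ changes the mean by at most $\zeta'/2$. After rescaling, one query of tolerance $\zeta'^2/2^{L+2}$ supplies the estimate. The number of queries is polynomial in $m$ and $N$. Given examples, answer each query on a fresh batch. Hoeffding's inequality and a union bound give total failure probability at most $\gamma$.

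**Bit complexity.** Give $\widetilde U_j$ the orthonormal basis obtained by tensoring $1$ and $(-1)^c$ with the basis of $U_{j+1}$. In these coordinates Fit is an approximate singular value decomposition. Write its output as columns of a product of Householder reflections and round the reflection vectors to rationals. The resulting columns are exactly orthonormal, with bit length polynomial in $N$ and $\log(1/\zeta)$, independently of $j$.

A basis function is evaluated by multiplying at most $m$ such rational matrices. Its inner products with the generators follow the same one-letter recursion and can be computed exactly. The total cost is polynomial in $N,m,1/\epsilon$ and $\log(2/\gamma)$, as claimed. ∎
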